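# Inequalities Between Sums and Infimal Convolutions of Convex Functions

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Two convex functions $f$ and $g$ on $R^d$ can be combined by pointwise addition, or by the *convolution*

$$(f\,\Box\, g)(x)=\inf_z\{f(x-z)+g(z)\}. \tag{1.1}$$

We allow values in $[-\infty,+\infty]$ and put $+\infty+(-\infty)=+\infty$, so that both operations are always defined. For positive $\lambda$ and $\mu$ there is also the *scaling*

$$([\lambda,\mu]f)(x)=\lambda\mu\, f(x/\mu). \tag{1.2}$$

When $d=1$, a closed proper convex function is the integral of a complete increasing curve, the characteristic of a branch in a monotone network [1]. Sum and convolution then describe series and parallel connection, and (1.2) stretches the curve along the two axes. Rockafellar treats sum and convolution in Section 2 of [2]. In Theorem 5 of that paper he lumps a whole system of branches into a single function. We ask when one interconnection gives a smaller function than another, whatever the branches may be.

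An *expression* is a finite formula built from letters by sums, convolutions and scalings with positive rational parameters. It is *plain* if it has no scalings. A letter may occur any number of times. An inequality $T\le T'$ between expressions *holds in dimension $d$* if it is true at every point whenever proper convex functions on $R^d$ are assigned to the letters.

The basic example is *Lehman's inequality*

$$(f\,\Box\, g)+(h\,\Box\, k)\ \le\ (f+h)\,\Box\,(g+k). \tag{L}$$

It holds in every dimension, because the left side may use two different values of $z$ in (1.1) where the right side must use one. The following elementary laws also hold in every dimension, the last pair by convexity.

(E1) Sum and convolution are commutative and associative.

(E2) Scalings distribute over both operations, $[1,1]f=f$, and $[\lambda,\mu][\lambda',\mu']f=[\lambda\lambda',\mu\mu']f$.

(E3) $[\lambda,\mu]f+[\lambda',\mu]f=[\lambda+\lambda',\mu]f$ and $[\lambda,\mu]f\,\Box\,[\lambda,\mu']f=[\lambda,\mu+\mu']f$.

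Write $T\preceq T'$ if $T$ can be turned into $T'$ by finitely many replacements of subexpressions, using (E1)–(E3) in either direction and (L) from left to right. The letters in these laws stand for arbitrary expressions.

THEOREM 1. (Completeness Theorem.) *An inequality $T\le T'$ between expressions holds in every dimension if and only if $T\preceq T'$.*

In this sense Lehman's inequality is the only one that is independent of dimension. Complete increasing curves, however, obey further laws. We shall see that

$$(f\Box h\Box p)+(f\Box g\Box q)+(g\Box h\Box r)\ \le\ (f+h+r)\,\Box\,(f+g+p)\,\Box\,(g+h+q) \tag{1.3}$$

is true on the line and false in the plane. Something similar happens in each dimension. Call an inequality *two-level* if its left side is a sum of convolutions of letters and its right side is a convolution of sums of letters.

THEOREM 2. (Dimension Theorem.) *For every $d\ge1$ there is a two-level inequality which holds in dimension $d$ and fails in dimension $d+1$. There is also a plain inequality in a single letter with this property.*

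Let $\exists\mathbb R$ be the class of problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ the class of their complements.

THEOREM 3. (Complexity Theorem.) *Whether an inequality between expressions holds in every dimension can be decided in polynomial time. Deciding whether it holds in dimension $1$ is coNP-complete. For each fixed $d\ge2$, deciding whether it holds in dimension $d$ is $\forall\mathbb R$-complete. Both hardness assertions remain true for two-level inequalities, and for plain inequalities in a single letter.*

The single-letter statements compare series-parallel networks whose branches all have the same characteristic. It matters throughout that arbitrary convex functions are admitted. Quadratic forms satisfy additional laws, such as $[2,2]f=f$, and we do not classify these. Nor do we give axioms for a fixed dimension.

Lehman [3] proposed (L) for linear resistors, and Anderson and Duffin [4] extended it to positive semi-definite matrices. In proof theory the same formula is called the medial rule. Straßburger [5] characterized its consequences when each letter occurs once on each side, and Das and Straßburger [6] derived from it every valid Boolean inference of that kind which destroys no conjunctive pair. Gischer [7] proved that a similar exchange law generates the subsumption order on series-parallel pomsets. These are the closest results to Theorem 1 that we know. In all of them, occurrences of letters are matched one to one. For convex functions an occurrence can be divided among many others, so one has to derive inequalities that rest on fractional matchings. We do this by proving an analogue, for nonnegative matrices, of Whitman's condition for free lattices [8].

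Our starting point, Lemma 1, adapts the classical argument of Blackwell, Sherman and Stein on convex order [9]. It is known that majorization of vectors cannot be tested on one-dimensional projections [10, Chap. 15], which is a precedent for the case $d=1$ of Theorem 2. Doubly stochastic matrices are used to compare linear programs in [11]. A dependence of complexity on dimension like that in Theorem 3 was found by Herrmann and Ziegler [12] for lattices of subspaces.

Section 2 gives a comparison criterion for general systems. Theorem 1 is deduced in Section 3 from a statement about matrices, Theorem 4. Theorems 2 and 3 are deduced in Section 4 from Theorem 5, which translates bilinear inequalities into two-level ones.

## 2. COMPARISON OF LUMPED SYSTEMS

A *system* consists of a subspace $K$ of $R^{1+N}$, with coordinates numbered $0,\dots,N$, together with a weight $w_i>0$ and a letter $\ell(i)$ for each $i\ge1$. Put

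$$K^*=\Big\{y\ \Big|\ \sum_{i\ge1}w_iy_ix_i=y_0x_0\ \text{ for all }x\in K\Big\}.$$

A *flow* in $R^d$ is a family of vectors $x_0,\dots,x_N\in R^d$ whose $k$th components form an element of $K$ for each $k$. A *tension* is defined in the same way from $K^*$. We call $x_0$ the *terminal value*. Given proper convex functions $f_e$, one for each letter $e$, the *lumped function* is

$$G(z)=\inf\Big\{\sum_{i\ge1}w_if_{\ell(i)}(x_i)\ \Big|\ x\text{ is a flow},\ x_0=z\Big\}. \tag{2.1}$$

Consider a second system, distinguished by primes. A *coupling* of the two is a nonnegative matrix $S$ with row sums $w_i$ and column sums $w'_j$, such that $S_{ij}=0$ unless $\ell(i)=\ell'(j)$. Couplings exist exactly when each letter has the same total weight in both systems.

LEMMA 1. *For each $d\ge 1$ the following are equivalent.*

(a) *$G\le G'$ for all choices of proper convex functions on $R^d$.*

(b) *For each tension $y$ of the first system and each flow $x$ of the second, both in $R^d$, some coupling satisfies*

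$$\langle y_0,x_0\rangle\le\sum_{i,j}S_{ij}\langle y_i,x_j\rangle. \tag{2.2}$$

(c) *For each flow $x$ of the second system in $R^d$, some coupling makes $\bar x_0=x_0$, $\bar x_i=w_i^{-1}\sum_jS_{ij}x_j$ a flow of the first.*

*These conditions hold for every $d$ if and only if a single coupling satisfies*

$$\sum_{i,j}S_{ij}y_ix_j=y_0x_0\qquad\text{for all }y\in K^*,\ x\in K'. \tag{2.3}$$

PROOF. Assume (a). Taking constant functions and evaluating at $0$, we see that couplings exist. Fix $x$ and $y$, and let $m$ be the maximum over couplings of the right side of (2.2). By linear programming duality there are numbers $\alpha_i,\beta_j$ with

$$\alpha_i+\beta_j\ge\langle y_i,x_j\rangle\ \text{ when }\ell(i)=\ell'(j),\qquad \sum w_i\alpha_i+\sum w'_j\beta_j=m. \tag{2.4}$$

Take $f_e(z)=\max\{\langle y_i,z\rangle-\alpha_i\mid \ell(i)=e\}$. Then $G'(x_0)\le\sum w'_j\beta_j$. Since $y$ is a tension, $G(x_0)\ge\langle y_0,x_0\rangle-\sum w_i\alpha_i$. Hence $\langle y_0,x_0\rangle\le m$, which is (b).

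Assume (b). As $S$ varies, the families $\bar x$ in (c) form a nonempty compact convex set. If this set contains no flow, some linear function vanishes on the flows and is negative on the set. Such a function has the form $\sum w_i\langle y_i,\bar x_i\rangle-\langle y_0,\bar x_0\rangle$ for a tension $y$, contrary to (b). Thus (c) holds. Jensen's inequality shows that (c) implies (a).

Finally, apply (c) to a flow whose components span $K'$. The resulting coupling satisfies (2.3). Conversely, (2.3) gives (b) in every dimension on summing over components.

The functions used in this proof are finite and piecewise affine. Nothing changes, therefore, if only closed proper convex functions are admitted.

Every expression defines a system. By (E2) we may move all scalings down to the occurrences of letters, which we call *leaves*. From now on we suppose this done, so that the $i$th leaf is $[\lambda_i,\mu_i]f_{\ell(i)}$.

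Certain sets of leaves are called *paths* and *cuts*. A single leaf is its own only path and only cut. A path of $A+B$ is the union of a path of $A$ and a path of $B$, while a cut of $A+B$ is a cut of $A$ or a cut of $B$. For $A\,\Box\, B$ the two rules are interchanged. Each leaf lies in some path and in some cut. We write $1_p$ for the characteristic vector of a set $p$.

LEMMA 2. *The value of an expression is the lumped function of the system in which $w_i=\lambda_i\mu_i$, and $K$ is spanned by the vectors*

$$x_0=1,\quad x_i=1_p(i)/\mu_i\qquad(p\text{ a path}).$$

*Moreover $K^*$ is spanned by the vectors $y_0=1$, $y_i=1_c(i)/\lambda_i$, where $c$ is a cut.*

PROOF. For one leaf this is (1.2). Proceed by induction. A flow of $A+B$ is a pair of flows with a common terminal value. A flow of $A\,\Box\, B$ is an arbitrary pair of flows, with their terminal values added. This gives the assertion about the lumped function. Passing to orthogonal complements shows that tensions obey the same two rules with $+$ and $\Box$ interchanged, which gives the description of $K^*$.

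The same recursion produces rational bases of $K$ and $K^*$ in polynomial time.

## 3. DERIVATIONS FROM LEHMAN'S INEQUALITY

The laws defining $\preceq$ are preserved if we interchange $+$ with $\Box$, interchange $\lambda$ with $\mu$, and reverse all inequalities. Paths and cuts are then interchanged too. We refer to this symmetry as *duality*. All vectors and matrices in this section are rational unless the contrary is stated.

Call a nonnegative vector $m$ on the leaves of $T$ *admissible* if its support is a nonempty union of paths. For $T=A+B$ this means that $m$ is admissible on both $A$ and $B$. For $T=A\,\Box\, B$ it means that $m$ is admissible on one of them, and admissible or zero on the other. Sums of admissible vectors are admissible.

Let $T(m)$ be the result of replacing each $\mu_i$ by $m_i$ and deleting the leaves with $m_i=0$. The deletion only removes whole arguments of convolutions. By induction, the cuts of $T(m)$ are the intersections of the cuts of $T$ with the support of $m$.

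LEMMA 3. *A nonnegative vector having the same positive sum over every cut is admissible. If $m^1,\dots,m^k$ are admissible, then*

$$T(m^1+\dots+m^k)\preceq T(m^1)\,\Box\cdots\Box\, T(m^k). \tag{3.1}$$

PROOF. We use induction on $T$. In a sum, the hypothesis of the first assertion passes to both arguments. In a convolution, each argument has a constant cut sum, and the vector vanishes on an argument whose constant is zero. The first assertion follows.

For (3.1) it suffices to treat two vectors $m,n$. The case of a leaf is (E3). If $T=A+B$, induction and (L) give

$$T(m+n)\preceq (A(m)\Box A(n))+(B(m)\Box B(n))\preceq T(m)\,\Box\, T(n).$$

If $T=A\,\Box\, B$, apply the induction hypothesis to each argument on which both vectors are nonzero, and regroup by (E1).

LEMMA 4. *If $\theta_1,\dots,\theta_k$ are positive rationals with sum $\theta$, then for any expressions $U_r$,*

$$[\theta,1/\theta](U_1\Box\cdots\Box U_k)\preceq\sum_r[\theta_r,1/\theta_r]U_r. \tag{3.2}$$

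PROOF. By (E2) we may assume $\theta=1$. Write $\theta_r=n_r/n$ with positive integers $n_r,n$. Repeated use of (L) shows that, for any rectangular array of expressions, the sum of the convolutions of the rows is $\preceq$ the convolution of the sums of the columns.

Take an $n\times n$ circulant array in which every row and every column contains $[1/n,1/n_r]U_r$ exactly $n_r$ times. By (E3), each row has convolution $[1/n,1](U_1\Box\cdots\Box U_k)$, and the sum of these is the left side of (3.2). Each column has sum $\sum_r[\theta_r,1/n_r]U_r$, and the convolution of these is the right side.

Now let $R$ be a nonnegative matrix whose rows are indexed by the leaves of $T$ and whose columns are indexed by the leaves of $T'$. For a cut $c$ of $T$ and a path $p$ of $T'$, put

$$R(c,p)=\sum_{i\in c}\sum_{j\in p}R_{ij}.$$

The next lemma is the main step. It says that a splitting of this function can be realized on the entries of the matrix without loss of nonnegativity.

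LEMMA 5. *Suppose $R\ge0$ and $R(c,p)=\alpha(c)+\beta(p)$ for all $c,p$, where $\alpha,\beta$ are nonnegative and rational. Then $R=P+Q$ for nonnegative matrices satisfying $P(c,p)=\alpha(c)$ and $Q(c,p)=\beta(p)$ for all $c,p$.*

PROOF. We use induction on the total number of leaves. The pair $(\alpha+t,\beta-t)$ is nonnegative for $-\min\alpha\le t\le\min\beta$. The conclusion is preserved by convex combinations, so it suffices to treat the two end-points. By duality, with $R$ transposed and the roles of $T,T'$ exchanged, we may assume that $\min\alpha=0$.

If $T$ is a leaf, then $\alpha=0$, and we take $Q=R$. Otherwise let $R_A,R_B$ be the blocks of rows belonging to the two arguments $A,B$ of $T$. If $T=A+B$, apply the induction hypothesis to each block, with the same $\beta$ and the appropriate restriction of $\alpha$, and stack the results.

If $T=A\,\Box\, B$, choose a cut $a^0\cup b^0$ on which $\alpha$ vanishes. For cuts $a$ of $A$, put

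$$\alpha_A(a)=\alpha(a\cup b^0)\ge0,\qquad \beta_A(p)=R_A(a^0,p)\ge0.$$

Since

$$R_A(a,p)-R_A(a^0,p)=R(a\cup b^0,p)-R(a^0\cup b^0,p)=\alpha_A(a),$$

we have $R_A(a,p)=\alpha_A(a)+\beta_A(p)$. Define $\alpha_B,\beta_B$ symmetrically. Then $\beta_A(p)+\beta_B(p)=R(a^0\cup b^0,p)=\beta(p)$, and consequently $\alpha_A(a)+\alpha_B(b)=\alpha(a\cup b)$. Again we apply the induction hypothesis to both blocks and stack the results.

Say that $R\ge0$ has *level* $\theta$ if $R(c,p)=\theta$ for all $c,p$, and $R_{ij}=0$ whenever the leaves $i,j$ carry different letters. A matrix of level $0$ is zero.

Suppose $\theta>0$. Lemma 3, applied to the vectors $R1_p$, shows that the nonzero rows of $R$ form a union of paths of $T$. Dually, the nonzero columns form a union of cuts of $T'$. We may therefore define expressions $T_R$ and $T'_R$ by the replacements

$$\mu_i\ \mapsto\ \sum_jR_{ij}\mu'_j\quad\text{in }T,\qquad \lambda'_j\ \mapsto\ \sum_i\lambda_iR_{ij}\quad\text{in }T', \tag{3.3}$$

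deleting the leaves whose new parameter is zero. If $R$ is a sum of matrices $R^r$ of positive levels, Lemma 3 and its dual give

$$T_R\preceq T_{R^1}\Box\cdots\Box T_{R^k},\qquad T'_{R^1}+\dots+T'_{R^k}\preceq T'_R. \tag{3.4}$$

THEOREM 4. *If $R$ has level $\theta>0$, then $[\theta,1/\theta]\,T_R\preceq T'_R$.*

PROOF. We use induction on the total number of leaves. Suppose first that $R$ has a zero row or column. Delete all such rows and columns, together with their leaves. The new cuts of $T$ and paths of $T'$ are the traces of the old ones, so the level is still $\theta$. The expressions $T_R,T'_R$ are unchanged, and induction applies.

If $T$ and $T'$ are both leaves, then $R=(\theta)$ and the two sides agree.

If $T=A+B$, the row blocks $R_A,R_B$ have level $\theta$ for the pairs $(A,T')$ and $(B,T')$. Induction and the dual of (3.1) give

$$[\theta,1/\theta](A_{R_A}+B_{R_B})\preceq T'_{R_A}+T'_{R_B}\preceq T'_R.$$

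The case in which $T'$ is a convolution is dual to this.

In the remaining cases $T$ is a convolution or a leaf, $T'$ is a sum or a leaf, and they are not both leaves. We claim that

$$R\ \text{is a sum of matrices of positive levels, each having a zero row or column.} \tag{3.5}$$

If $T=A\,\Box\, B$ and $T'$ is a leaf, the cuts of $A$ and $B$ can be chosen independently. Each row block therefore has constant cut sums, and (3.5) follows by padding the blocks with zeros and discarding any block that vanishes. The case in which $T$ is a leaf is dual.

Suppose then that $T=A_1\Box A_2$ and $T'=B_1+B_2$, and divide $R$ into four blocks $R_{rs}$. For all cuts $c_r$ of $A_r$ and paths $p_s$ of $B_s$,

$$\sum_{r,s}R_{rs}(c_r,p_s)=\theta. \tag{3.6}$$

Holding two of the four variables fixed, we find that $R_{rs}(c_r,p_s)=\alpha_{rs}(c_r)+\beta_{rs}(p_s)$ for suitable functions. Normalizing $\min\alpha_{rs}=0$ makes both functions nonnegative. Let $R_{rs}=P_{rs}+Q_{rs}$ be the decomposition given by Lemma 5. Equation (3.6) becomes

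$$(\alpha_{11}+\alpha_{12})(c_1)+(\alpha_{21}+\alpha_{22})(c_2)+(\beta_{11}+\beta_{21})(p_1)+(\beta_{12}+\beta_{22})(p_2)=\theta.$$

The four variables are independent, so each of the four terms is constant. Hence each of the matrices

$$\begin{pmatrix}P_{11}&P_{12}\\0&0\end{pmatrix},\quad\begin{pmatrix}0&0\\P_{21}&P_{22}\end{pmatrix},\quad\begin{pmatrix}Q_{11}&0\\Q_{21}&0\end{pmatrix},\quad\begin{pmatrix}0&Q_{12}\\0&Q_{22}\end{pmatrix}$$

has a level. (They respect the letters because they lie between $0$ and $R$.) Their sum is $R$. Discarding those that vanish, we obtain (3.5).

Let $R^1,\dots,R^k$ be the matrices in (3.5), with levels $\theta_1,\dots,\theta_k$. The first paragraph of the proof applies to each. Together with (3.4) and Lemma 4, it gives

$$[\theta,1/\theta]T_R\preceq[\theta,1/\theta](T_{R^1}\Box\cdots\Box T_{R^k})\preceq\sum_r[\theta_r,1/\theta_r]T_{R^r}\preceq\sum_rT'_{R^r}\preceq T'_R.$$

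PROOF OF THEOREM 1. The laws (E1)–(E3) and (L) are valid in every dimension, and all three operations preserve order. Thus $T\preceq T'$ is sufficient.

Conversely, suppose $T\le T'$ holds in every dimension. By Lemmas 1 and 2 some real coupling $S$ satisfies (2.3). The conditions on $S$ are linear with rational coefficients, so we may take $S$ rational. Put $R_{ij}=S_{ij}/(\lambda_i\mu'_j)$. On the spanning vectors of Lemma 2, equation (2.3) says that $R$ has level $1$. The conditions on the row and column sums of $S$ say that (3.3) changes nothing. Theorem 4 now gives $T\preceq T'$.

## 4. BILINEAR REFORMULATION IN A FIXED DIMENSION

Let $v_1,\dots,v_m$ and $u_1,\dots,u_n$ be vector variables. An *elementary product* is a form

$$\pi=\langle v_a-v_{a'},\,u_b-u_{b'}\rangle,\qquad a\ne a',\ b\ne b'.$$

Writing $t^+=\max(t,0)$, we consider inequalities

$$\pi_0\le\pi_1^++\dots+\pi_k^+ \tag{4.1}$$

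among elementary products. Only differences occur in (4.1). By adjoining one variable of each kind to serve as an origin, we can therefore allow single variables as factors. Absolute values are also allowed on the right, since $|\pi|=\pi^++(-\pi)^+$, and positive integer coefficients are obtained by repetition.

THEOREM 5. *From (4.1) one can construct in polynomial time a two-level inequality, and also a plain inequality in one letter, with the following property. For every $d$, each of them holds in dimension $d$ if and only if (4.1) is true for all vectors in $R^d$.*

PROOF. Put $M_{ab}=\langle v_a,u_b\rangle$. For $r\ge1$ write $\pi_r=M_{ab}+M_{a'b'}-\sigma_r$, where $\sigma_r=M_{ab'}+M_{a'b}$ and the indices are those of $\pi_r$. Let $L=k+2$. Comparison of coefficients in

$$\sum n_{ab}M_{ab}=L\sum M_{ab}-\pi_0-\sum_{r=1}^k\sigma_r \tag{4.2}$$

defines integers $n_{ab}$ between $1$ and $L+1$.

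Take letters $g_1,\dots,g_k$ and $h_{ab}$. Let $U_a$ be the convolution of $n_{ab}$ copies of $h_{ab}$ for every $b$, and of one copy of each $g_r$ for which $\pi_r$ involves $v_a$. Let $V_b$ be the sum of $n_{ab}$ copies of $h_{ab}$ for every $a$, and of one copy of each $g_r$ for which $\pi_r$ involves $u_b$. Set

$$T=[L,1]U_1+\dots+[L,1]U_m,\qquad T'=[1,L]V_1\,\Box\cdots\Box\,[1,L]V_n.$$

By (E3), $[L,1]U_a$ is a sum of $L$ copies of $U_a$, and $[1,L]V_b$ is a convolution of $L$ copies of $V_b$. So $T\le T'$ can be written as a two-level inequality.

All leaves have weight $L$. By Lemma 2, the general tension of $T$ equals $v_a/L$ on the leaves of $U_a$ and has terminal value $\sum v_a$. The general flow of $T'$ equals $u_b/L$ on the leaves of $V_b$ and has terminal value $\sum u_b$. The left side of (2.2) is thus $\sum M_{ab}$.

On the right side of (2.2), the letter $h_{ab}$ contributes $n_{ab}M_{ab}/L$ for every coupling. The letter $g_r$ occurs twice on each side, and the better of its two matchings contributes $(\sigma_r+\pi_r^+)/L$. By (4.2) the maximum over couplings is

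$$\sum M_{ab}+\frac1L\Big(\sum_{r=1}^k\pi_r^+-\pi_0\Big).$$

The first construction is now justified by Lemma 1.

For the second, number the letters $e=1,2,\dots$ and substitute $[e,e]f$ for the $e$th. This is a sum of $e$ copies of a convolution of $e$ copies of $f$, so the result can be written as a plain inequality of polynomial size. It holds whenever the original does.

Suppose that (4.1) fails. Add $tz$ to all the $u_b$ and $v_a$, where $z$ is a unit vector and $t$ is large. This does not change the elementary products. In the new systems, a leaf coming from the $e$th letter has weight $Le^2$, and it carries the tension $(v_a+tz)/(Le)$ or the flow $(u_b+tz)/(Le)$. Couplings which respect the old letters give the same values in (2.2) as in the old systems, so they all violate it.

Because the row and column sums are fixed, maximizing the right side of (2.2) amounts to minimizing $\sum S_{ij}|y_i-x_j|^2$. This sum is independent of $t$ for couplings which respect the old letters, and it tends to infinity with $t$ for every other coupling. The polytope of couplings has finitely many vertices and does not depend on $t$. For large $t$ the optimum is therefore attained at a coupling which respects the old letters. Hence condition (b) of Lemma 1 fails.

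PROOF OF THEOREM 2. Take variables $u_0,\dots,u_d$ and $v,v_0,\dots,v_d$, and consider

$$\langle v,u_0\rangle\le\sum_{i\ne j}|\langle v_i,u_j\rangle|+\sum_{i}|\langle v-v_i,u_i\rangle|+\sum_{i\ge1}|\langle v,u_0-u_i\rangle|. \tag{4.3}$$

In $R^d$ the vectors $u_j$ are linearly dependent. Choose $i$ so that $u_i$ has a coefficient of largest absolute value in some nontrivial dependence. Then $|\langle v_i,u_i\rangle|\le\sum_{j\ne i}|\langle v_i,u_j\rangle|$, and (4.3) follows from the identity

$$\langle v,u_0\rangle=\langle v_i,u_i\rangle+\langle v-v_i,u_i\rangle+\langle v,u_0-u_i\rangle.$$

In $R^{d+1}$, let the $u_i=v_i$ be an orthonormal basis and let $v$ be their sum. Then (4.3) reads $1\le0$. Apply Theorem 5.

PROOF OF THEOREM 3. We begin with the upper bounds, using the standard facts on rational polyhedra in [13]. It suffices to impose (2.3) on bases of $K^*$ and $K'$. Validity in every dimension is therefore a linear programming problem of polynomial size.

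For fixed $d$, first check that couplings exist. If they do, failure of the inequality means that there are a tension $y$, a flow $x$, and numbers $\alpha_i,\beta_j,m$ satisfying (2.4) with $m<\langle y_0,x_0\rangle$. This is an existential sentence over the reals.

When $d=1$ there is a short rational witness. Given $y$ and $x$ violating (b), order the leaves of each letter by the values $y_i$ on one side and $x_j$ on the other. By the rearrangement inequality, the coupling $S$ that matches weight in increasing order is optimal for all tensions and flows which are weakly increasing in these orders. Those tensions and flows form two rational polyhedral cones. The bilinear form $y_0x_0-\sum S_{ij}y_ix_j$ is positive somewhere on their product, hence at a pair of generators. The generators can be chosen of polynomial size, and such a pair can be checked by linear programming.

By Theorem 5, it remains to prove the two hardness assertions for inequalities of the form (4.1).

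*The case $d=1$.* Consider constraints "$s=t$ or $s'=t'$," where each symbol is a Boolean variable or one of the constants $0,1$. Deciding whether a list of these can be satisfied is NP-hard. Indeed, "$s=0$ or $\bar s=0$" and "$s=1$ or $\bar s=1$" force $\bar s$ to be the negation of $s$. A clause $s_1\vee s_2\vee s_3$ is expressed, with a new variable $t$, by "$s_1=1$ or $t=1$" and "$t=s_2$ or $t=s_3$."

Introduce real variables $u_s,v_s$ for each symbol $s$, with origins $u_0=v_0=0$. Consider

$$v_1u_1\le16\sum_s\big(|v_s(u_s-u_1)|+|(v_s-v_1)u_s|\big)+16\sum|(v_s-v_t)(u_{s'}-u_{t'})|, \tag{4.4}$$

where the first sum is over the Boolean variables and the second over the constraints. A satisfying assignment, substituted for both $u$ and $v$, turns (4.4) into $1\le0$.

Conversely, if (4.4) fails, then $v_1u_1>0$, and we may rescale so that $u_1=v_1=1$. Every absolute value is then less than $1/16$. For each $s$ we get $|v_s|<1/4$ or $|u_s-1|<1/4$, and also $|v_s-1|<1/4$ or $|u_s|<1/4$. Thus $u_s$ and $v_s$ lie within $1/4$ of the same Boolean value. These values satisfy every constraint, since a violated one would give a product of absolute value greater than $1/4$.

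*The case $d\ge2$.* The *sign rank* of a matrix $E$ with entries $\pm1$ is the least rank of a real matrix with the same strict signs. We use the known fact that deciding whether the sign rank is at most $3$ is $\exists\mathbb R$-hard. It follows from two results. A simple pseudoline arrangement is stretchable if and only if the sign matrix of its cells has sign rank at most $3$ [14, Lemma 2.4]. Stretchability of simple arrangements is $\exists\mathbb R$-complete, by the theorem of Mnëv and Shor (see [15]).

The bound $3$ can be replaced by $d+1$, because passing from $E$ to

$$\begin{pmatrix}E&\mathbf 1\\E&-\mathbf 1\end{pmatrix}$$

raises the sign rank by exactly one. One extra coordinate clearly suffices. Conversely, realize the larger matrix by inner products of row vectors and column vectors. The two vectors for each row of $E$ have a convex combination orthogonal to the last column vector. These combinations realize $E$ with rank smaller by at least one.

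Negating rows and columns, we may assume that the first row and first column of $E$ are negative. We may also assume that $E$ has a positive entry. If its sign rank is at most $d+1$, scale the rows and columns of a realization so that the first row and column consist of $-1$'s. Subtracting the first row from every row adds $1$ to all entries and lowers the rank. Hence there are $v_a,u_b\in R^d$ with

$$\langle v_a,u_b\rangle>1\ \text{ if }E_{ab}=1,\qquad\langle v_a,u_b\rangle<1\ \text{ if }E_{ab}=-1. \tag{4.5}$$

Conversely, if (4.5) holds with any real threshold in place of $1$, subtracting that threshold shows that the sign rank is at most $d+1$.

Adjoin a variable $u$ to the $u_b$, and variables $p,q,p_b,q_b$ to the $v_a$. Consider

$$\begin{aligned}\langle p-q,u\rangle\le{}&\sum_{E_{ab}=1}\langle p_b-v_a,u_b\rangle^++\sum_{E_{ab}=-1}\langle v_a-q_b,u_b\rangle^+\\&+\sum_b\big(|\langle p-p_b,u\rangle|+|\langle p_b,u-u_b\rangle|+|\langle q-q_b,u\rangle|+|\langle q_b,u-u_b\rangle|\big).\end{aligned} \tag{4.6}$$

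If $E_{ab}=1$ and $E_{a'b'}=-1$, we have

$$\begin{aligned}\langle p,u\rangle-\langle v_a,u_b\rangle&=\langle p-p_b,u\rangle+\langle p_b,u-u_b\rangle+\langle p_b-v_a,u_b\rangle,\\ \langle v_{a'},u_{b'}\rangle-\langle q,u\rangle&=\langle q_{b'}-q,u\rangle+\langle q_{b'},u_{b'}-u\rangle+\langle v_{a'}-q_{b'},u_{b'}\rangle.\end{aligned}$$

The six terms on the right add up to at most the right side of (4.6). Failure of (4.6) therefore implies $\langle v_a,u_b\rangle>\langle v_{a'},u_{b'}\rangle$ for all such pairs, and so the sign rank is at most $d+1$.

Suppose instead that (4.5) holds. After a small perturbation, no $u_b$ is zero. Since $d\ge2$, we can choose $u$ linearly independent of each $u_b$ separately. Choose $t>1>t'$ so close to $1$ that all the products in (4.5) lie outside $[t',t]$. Solve the linear equations

$$\langle p,u\rangle=\langle p_b,u\rangle=\langle p_b,u_b\rangle=t,\qquad\langle q,u\rangle=\langle q_b,u\rangle=\langle q_b,u_b\rangle=t'.$$

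Then (4.6) reads $t-t'\le0$, which is false. Thus (4.6) holds in $R^d$ exactly when the sign rank exceeds $d+1$. This proves Theorem 3.

We return finally to (1.3). On the line, give the tension $v_a$ to the $a$th bracket on the left and the flow $u_b$ to the $b$th bracket on the right. Read indices modulo $3$, and put $\pi_a=(v_a-v_{a+1})(u_a-u_{a+1})$. Condition (b) of Lemma 1 becomes

$$\sum_av_a(u_a-u_{a+1})\le\pi_1^++\pi_2^++\pi_3^+. \tag{4.7}$$

The left side equals $\frac12(\pi_1+\pi_2+\pi_3+D)$, where $D=\sum_a(v_{a+1}u_a-v_au_{a+1})$. Direct expansion gives

$$D^2=\pi_1^2+\pi_2^2+\pi_3^2-2\pi_1\pi_2-2\pi_2\pi_3-2\pi_3\pi_1\le(|\pi_1|+|\pi_2|+|\pi_3|)^2.$$

Hence (4.7) is true, and (1.3) holds in dimension $1$.

In the plane, take a nondegenerate triangle with vertices $z_1,z_2,z_3$. Let $f,g,h$ be affine on the sides $z_1z_2$, $z_2z_3$, $z_3z_1$ respectively, equal to $1$ at the first vertex named and $0$ at the second, and $+\infty$ off those sides. Let $r,p,q$ vanish at $z_1,z_2,z_3$ respectively and be $+\infty$ elsewhere. At $z_1+z_2+z_3$ the right side of (1.3) equals $3$. No two sides of the triangle are parallel, so each convolution on the left has exactly one finite decomposition there, and its value is $2$. The left side is therefore $6$.

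REMARK. When all $\pi_a\le0$, inequality (4.7) says that the three points $(u_a,-v_a)$ of a totally ordered subset of $R\times R$ are cyclically monotone. Cyclic monotonicity is what makes every complete increasing curve the derivative of a convex function [2, Lemma 1], and monotone sets in higher dimensions need not have it. Inequality (1.3) expresses this peculiarity of the line through series and parallel connection alone.
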